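\documentclass[english]{llncs}

\usepackage{times}
\usepackage{amssymb,amsmath}
\usepackage{latexsym}

\newcommand{\st}{\,|\;}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cST}{\mathcal{ST}}
\newcommand{\vph}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\At}{\mathit{At}}
\newcommand{\Kn}{\mathit{Kn}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\Yes}{\mathit{Yes}}
\newcommand{\rank}{\mathit{rank}}
\newcommand{\rra}{\rightarrow}

\title{Founded World Views and\\ the Limits of Epistemic Reducts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A world view of an epistemic program is traditionally defined as the
collection of stable models of its own reduct. Gelfond's reduct lets beliefs
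support themselves, and so do the main replacements proposed for it. We show
that these failures have a common cause. No reduct that neither changes nor
inspects the objective rules can keep the world views of stratified programs
and admit only founded world views. Our main result covers methods that also
rewrite objective rules, add atoms and modal atoms, and use classical,
supported, stable, minimal or FLP models. Suppose that a translation compiles
sets of objective rules separately from the rest of a disjunctive program,
enlarges their shared vocabulary at most polynomially, and has a world view
exactly when the program has a founded one. Then, for some programs with $k$
modal atoms, its two parts need $(1-o(1))k\log_2 k$ modal atoms in total. The
bound uses no complexity assumption. We match it by a translation of nearly
linear size into Gelfond's semantics.
\end{abstract}

\section{Introduction}

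In the early 1990s, Gelfond extended disjunctive logic programs with a modal
operator $K$, by which a rule can refer to what holds in all answer sets of
the program that contains it \cite{Gelfond91,Gelfond94}. The circularity was
resolved by a reduct. One assumes a collection $\cA$ of possible worlds,
evaluates the modal literals in $\cA$, and accepts $\cA$ as a \emph{world
view} if the simplified program has exactly the members of $\cA$ as its answer
sets.

Truszczy\'nski \cite{tr11} turned this construction into a general framework.
He observed that the equation $\cA=\cS(P^\cA)$ makes sense for arbitrary
modal theories $P$ and for many \emph{base semantics} $\cS$, among them those
of classical, supported and stable models. He also showed that its solutions
can be found by guessing one bit for each modal atom and checking the guess
against the reduct. His complexity bounds rest on that fact.

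The equation has a well-known defect. The rule $Kp\rra p$ has a world view in
which $p$ is known for no other reason than that it is known. Gelfond
\cite{Gelfond11}, Kahl et al.\ \cite{Kahl} and Shen and Eiter \cite{se16}
responded by changing the reduct. Cabalar, Fandinno and Fari\~nas del Cerro
\cite{cff19} made the absence of self-support precise under the name of
\emph{foundedness}, and showed by examples that each of these proposals lacks
it. Their own semantics, founded autoepistemic equilibrium logic, selects
exactly the founded world views among those of Gelfond. It is defined by
minimization in a modal extension of the logic of here-and-there. The survey
\cite{ffg22} gives a full account of these developments.

The counterexamples leave open whether a better reduct, perhaps combined with
auxiliary atoms or with another base semantics, would succeed. The question
also has a practical side, as such a reduct would let solvers built around
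guessing modal atoms compute founded world views. Our goal is to answer it
for broad classes of reducts and translations. We prove the following results.

\begin{enumerate}
\item No reduct that neither changes nor inspects the objective ($K$-free)
rules keeps the world views of stratified programs and admits only founded
ones. No finite family of such reducts does so either
(Theorem~\ref{thm:reduct}).
\item No finite modal theory, read under Gelfond's semantics, can stand in for
the founded reading of $Kp\rra p$ in the presence of arbitrary objective rules
(Theorem~\ref{thm:single}).
\item Objective rules may also be rewritten. We call a method \emph{modular}
if it processes a set of objective rules separately from the rest of the
program, and enlarges the shared vocabulary at most polynomially. A modular
method that decides the existence of founded world views of disjunctive
programs, with polynomially many tests per guess, needs $k^{(1-o(1))k}$
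guesses on some programs with $k$ modal atoms. The truth values of these atoms
provide only $2^k$. The bound holds for all five base semantics named in
\cite{tr11} (Theorem~\ref{thm:main}). For modular translations it amounts to
$(1-o(1))k\log k$ modal atoms.
\item The bound is tight. A modular translation with $k\log k+O(k)$ modal
atoms and of size $O(|P|+k\log k)$ reduces the founded world views of a
program $P$ to Gelfond's world views (Theorem~\ref{thm:upper}).
\end{enumerate}
All logarithms are binary. Informally, foundedness requires all possible worlds
to agree on one order in which knowledge is obtained. An order of $k$ atoms
takes about $k\log k$ bits, and a modular method has to guess almost all of
them.

The closest earlier results concern other formalisms. Gottlob \cite{got95}
proved that default logic has no modular translation into autoepistemic logic,
although it has a polynomial one. Theorem~\ref{thm:single} is a statement of
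the same kind, for a target logic that already enforces foundedness within
each world. Janhunen \cite{jan99,jan06} developed the study of modular
translations with new atoms. Lifschitz and Razborov \cite{lr06} showed, under
a complexity assumption, that normal programs have no polynomial-size
propositional equivalents over the same atoms. Our lower bounds are
unconditional, allow new atoms, and do not require the reducts or translations
to be computable.

\section{Epistemic Specifications and Self-Support}

We follow the notation of \cite{tr11}. Formulas are built from atoms and $\bot$
by $\land$, $\lor$, $\rra$ and $K$, and $\neg\vph$ abbreviates $\vph\rra\bot$.
A \emph{theory} is a finite set of formulas. Its \emph{modal atoms} are its
subformulas $K\vph$, nested ones included. It is \emph{objective} if it has
none. We write $\At(T)$ for the set of atoms of $T$, including those under $K$.

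A \emph{program} is a finite set of rules
\[
E\land L_1\land\ldots\land L_m\rra A_1\lor\ldots\lor A_n,
\]
where the $A_i$ are atoms, the $L_i$ are literals, and the \emph{epistemic
premise} $E$ is a conjunction of expressions $KL$ and $\neg KL$, with $L$ a
literal. For a rule $r$, we denote by $\pos(r)$ the set of atoms $a$ such that
$Ka$ is a conjunct of $E$. The programs to be interpreted use atoms from a
fixed infinite set $\At$. Reducts and translations may also use
\emph{auxiliary} atoms, which lie outside $\At$.

For an objective theory $T$, the sets of its models and of its stable models
\cite{gl91,fer05} are $\cM(T)$ and $\cST(T)$. For an objective program $F$, we
write $F/I$ for its Gelfond-Lifschitz reduct with respect to a set $I$ of
atoms. That is, we delete each rule with a conjunct $\neg a$ such that
$a\in I$, and delete the negative conjuncts of the other rules. The following
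two facts are immediate from the definition in \cite{fer05}:
\begin{gather}
I\in\cST(T\cup F)\ \mbox{ if and only if }\ I\in\cST(T\cup F/I);
\label{eq:gl}\\
\mbox{if }I\in\cST(T)\mbox{ and }I\models\vph,\mbox{ then }
I\in\cST(T\cup\{\vph\}).
\label{eq:add}
\end{gather}

A \emph{possible-world structure} is a nonempty family $\cA$ of sets of atoms.
It satisfies $K\vph$ when $\vph$ holds at each of its members. The
\emph{epistemic reduct} $P^\cA$ of a program $P$ consists of the rules whose
epistemic premise holds in $\cA$, with that premise removed. If
$\cA=\cST(P^\cA)$, then $\cA$ is an \emph{epistemic stable model} of $P$. This
is the two-valued form of the semantics of \cite{Gelfond94}.

For instance, $\{Kp\rra p\}$ has the epistemic stable models $\{\emptyset\}$
and $\{\{p\}\}$. The next definition, due to Cabalar et al.\ \cite{cff19},
excludes the second one.

\begin{definition}
\label{def:founded}
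A possible-world structure $\cA$ is \emph{unfounded} for a program $P$ if there
is a nonempty set of pairs $(X,W)$, with $W\in\cA$ and $X\cap W\neq\emptyset$,
that has the following property. Let $Y$ be the union of all the sets $X$. Then
for no pair $(X,W)$ is there a rule $r\in P$ such that
\begin{enumerate}
\item the body of $r$ holds at $W$ in $\cA$, and $\pos(r)\cap Y=\emptyset$
\item no atom of $X$ is a conjunct of the body of $r$
\item the head of $r$ contains an atom of $X$ and no atom of $W\setminus X$.
\end{enumerate}
Otherwise, $\cA$ is \emph{founded}. A \emph{founded world view} of $P$ is a
founded epistemic stable model of $P$.
\end{definition}

We will work with an inductive form of this definition. Let $\cA$ be an
epistemic stable model of $P$, and let $\Kn$ be the set of atoms $a$ such that
$Ka$ occurs in $P$ and holds in $\cA$. For $Z\subseteq\Kn$, let $P^\cA_Z$ be the
epistemic reduct of $\{r\in P\st\pos(r)\subseteq Z\}$. In particular,
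$P^\cA_{\Kn}=P^\cA$. We define
\[
\Gamma(Z)=\{a\in\Kn\st a\in H\mbox{ whenever }H\subseteq W\in\cA
\mbox{ and }H\models P^\cA_Z/W\}.
\]
Thus, $\Gamma(Z)$ consists of the atoms of $\Kn$ that every world can derive
when only the atoms of $Z$ may be used as known. The operator $\Gamma$ is
monotone.

\begin{lemma}
\label{lem:order}
For an epistemic stable model $\cA$ of a program $P$, the following are
equivalent:
\begin{enumerate}
\item[(a)] $\cA$ is founded
\item[(b)] no proper subset $Z$ of $\Kn$ satisfies $\Gamma(Z)\subseteq Z$
\item[(c)] $\Kn$ has an enumeration $a_1,\ldots,a_n$ with
$a_i\in\Gamma(\{a_1,\ldots,a_{i-1}\})$ for every $i$.
\end{enumerate}
\end{lemma}
Proof: Every $W\in\cA$ is a model of $P^\cA$. It follows that a rule satisfying
conditions (1)--(3) of Definition~\ref{def:founded} exists exactly when
$W\setminus X$ is not a model of $P^\cA_{\Kn\setminus Y}/W$.

Suppose that $Z$ violates (b). For each $a\in\Kn\setminus Z$, we choose
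$H_a\subseteq W_a\in\cA$ such that $H_a\models P^\cA_Z/W_a$ and $a\notin H_a$.
Then $a\in W_a\setminus H_a$. For the pairs $(W_a\setminus H_a,W_a)$, we
therefore have $\Kn\setminus Y\subseteq Z$, and these pairs show that $\cA$ is
unfounded. Hence, (a) implies (b). If (b) holds, we obtain the enumeration in
(c) by adding one atom at a time.

Finally, suppose that (c) holds and that some set of pairs shows $\cA$ to be
unfounded. If $Y\cap\Kn=\emptyset$, then for each pair, $W\setminus X$ is a model
of $P^\cA/W$, which contradicts the stability of $W$. Otherwise, let $a_i$ be
the first atom of the enumeration that belongs to $Y$, and let $(X,W)$ be a pair
with $a_i\in X$. The set $W\setminus X$ shows that
$a_i\notin\Gamma(\Kn\setminus Y)$. As $a_1,\ldots,a_{i-1}\in\Kn\setminus Y$, this
contradicts (c). \hfill$\Box$

\smallskip
Foundedness alone is easy to achieve, since a semantics may reject everything.
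We need a class of programs whose world views should be kept. A program is
\emph{stratified} if its atoms can be assigned integer levels so that, in each
rule, the atoms outside the epistemic premise have one common level and the
atoms in the epistemic premise have lower levels. Every semantics that extends
stable models and satisfies \emph{epistemic splitting} agrees with epistemic
stable models on these programs \cite{cff21}. The semantics of founded world
views is one of them \cite{fan19}.

\section{Reducts that Preserve Objective Rules}

The reducts of \cite{Gelfond94,Gelfond11,Kahl,se16} differ in what they
substitute for modal literals. None of them changes or inspects the objective
rules. We keep only that feature.

\begin{definition}
\label{def:reduct}
A \emph{reduct} is any function $R$ that maps a set $Q$ of non-objective rules
and a possible-world structure $\cA$ to an objective theory $R(Q,\cA)$. Let $F$
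be the set of objective rules of a program $P$, and let $Q=P\setminus F$. We
call $\cA$ an \emph{$R$-view} of $P$ if
\[
\cA=\{I\cap\At\st I\in\cST(F\cup R(Q,\cA))\}.
\]
\end{definition}

Such a reduct may treat the rules of $Q$ jointly, introduce auxiliary atoms,
and depend on all of $\cA$ rather than on the truth values of the modal atoms.
We also allow a semantics to try several reducts.

\begin{theorem}
\label{thm:reduct}
Let $k\geq 2$ and let $\cR$ be a family of fewer than $k!$ reducts in the sense
of Definition~\ref{def:reduct}. Suppose that every epistemic stable model of a
stratified program is an $R$-view of that program for some $R\in\cR$. Then, for
some $R\in\cR$, there is a non-disjunctive program with $k$ modal atoms that has
an unfounded $R$-view.
\end{theorem}
Proof: Let $Q=\{Kp_i\rra q_i\st 1\leq i\leq k\}$, and let $C$ consist of the
rules
\[
\neg b\rra a,\qquad \neg a\rra b,\qquad a\land b\rra\bot,\qquad
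\neg p_i\rra\bot\quad(1\leq i\leq k).
\]
For a permutation $\pi$ of $1,\ldots,k$, let $D_\pi$ consist of the fact
$p_{\pi(1)}$ and the rules $q_{\pi(i)}\rra p_{\pi(i+1)}$, for $i<k$. The program
$C\cup D_\pi\cup Q$ is stratified: we give $a$ and $b$ level $0$, $p_{\pi(i)}$
level $i$, and $q_{\pi(i)}$ level $i+1$. Let $W_a$ consist of $a$ and all $p_i$
and $q_i$, and let $W_b$ be defined likewise. For every $\pi$, the structure
$\cA=\{W_a,W_b\}$ is an epistemic stable model of this program.

As $|\cR|<k!$, there are $R\in\cR$ and $\pi\neq\pi'$ such that $\cA$ is an
$R$-view of both $C\cup D_\pi\cup Q$ and $C\cup D_{\pi'}\cup Q$. The two programs
use the same theory $T=R(Q,\cA)$. Let $D$ consist of the rules of $D_\pi$ with
$\neg b$ added to their bodies, and the rules of $D_{\pi'}$ with $\neg a$ added
to their bodies.

A model $I$ of $C$ contains exactly one of $a$ and $b$. If $a\in I$, then
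$D/I=D_\pi$. By (\ref{eq:gl}), the theories $T\cup C\cup D$ and
$T\cup C\cup D_\pi$ have the same stable models containing $a$. Such models
exist, and each of them intersects $\At$ in $W_a$. The same argument applies to
$b$ and $\pi'$. Hence, $\cA$ is an $R$-view of $P=C\cup D\cup Q$.

The structure $\cA$ is also an epistemic stable model of $P$, with
$\Kn=\{p_1,\ldots,p_k\}$. Let $j$ be least with $\pi(j)\neq\pi'(j)$, and let
$Z=\{p_{\pi(i)}\st i<j\}$. The least model of $P^\cA_Z/W_a$ intersects $\Kn$ in
$Z\cup\{p_{\pi(j)}\}$, and that of $P^\cA_Z/W_b$ in $Z\cup\{p_{\pi'(j)}\}$. Thus,
$\Gamma(Z)=Z$ and, by Lemma~\ref{lem:order}, $\cA$ is unfounded. \hfill$\Box$

\smallskip
In particular, no semantics defined by a single reduct of this kind extends
stable models and has both foundedness and epistemic splitting. Two modal atoms
suffice to show it.

\begin{remark}
Shen and Eiter \cite{se16} follow their reduct by a step that prefers views
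with less knowledge, as measured by the modal atoms of the program. Such a step
does not help. The constraints in $C$ make every $Kp_i$ true in every $R$-view
of $P$, and so no view is preferred to $\cA$.
\end{remark}

\section{Reducts and Translations --- a Broader Perspective}

Theorem~\ref{thm:reduct} suggests three ways out. One could add modal atoms,
rewrite the objective rules, or change the base semantics. We now introduce a
setting that permits all three.

\begin{definition}
A \emph{base semantics} is either $\cM$, or an operator $\cS$ of the following
form. To each objective formula $\vph$ and set $I$ of atoms there is assigned an
objective formula $\vph^I$ over $\At(\vph)$, which depends only on $\vph$ and
$I\cap\At(\vph)$. Then, $\cS(T)$ consists of the sets $I$ that are minimal models
of $T^I=\{\vph^I\st\vph\in T\}$.
\end{definition}

Minimal models have this form, with $\vph^I=\vph$. So do stable models
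\cite{fer05}, supported models and FLP models \cite{flp04,tr10}. Thus, the
definition covers the five semantics named in \cite{tr11}. As in that paper, for
an arbitrary theory $T$ we obtain $T^\cA$ by replacing each maximal modal atom
by $\top$ or $\bot$, according to its value in $\cA$. We call $\cA$ an
\emph{epistemic $\cS$-model} of $T$ if $\cA=\cS(T^\cA)$. For programs and
$\cS=\cST$, this agrees with the earlier definition.

The next notion abstracts the conditions of Proposition~1 of \cite{tr11}.

\begin{definition}
A \emph{guess} is a triple $(T,\Phi,\Psi)$ of objective theories. The formulas in
$\Phi\cup\Psi$ are its \emph{tests}. The guess is \emph{confirmed} (over $\cS$) if
$\cS(T)\neq\emptyset$, every $\vph\in\Phi$ holds in all members of $\cS(T)$, and
every $\psi\in\Psi$ fails in some member of $\cS(T)$. The \emph{union} of two
guesses is taken componentwise.
\end{definition}

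Let $v$ assign truth values to the modal atoms of a theory $T$, and let $\vph^v$
result from $\vph$ by replacing its maximal modal atoms according to $v$. The
\emph{guesses of $T$} are the triples
\[
(T^v,\ \{\vph^v\st v(K\vph)\mbox{ is true}\},\
\{\vph^v\st v(K\vph)\mbox{ is false}\}).
\]
A theory with $g$ modal atoms has at most $2^g$ guesses, each with at most $g$
tests.

\begin{proposition}
\label{prop:guess}
A theory $T\cup T'$ has an epistemic $\cS$-model if and only if the union of some
guess of $T$ and some guess of $T'$ is confirmed.
\end{proposition}
Proof: Given an epistemic $\cS$-model, we take for $v$ and $v'$ the values it
gives to the modal atoms of $T$ and $T'$. Conversely, suppose that the union of
the guesses for $v$ and $v'$ is confirmed, and let $\cA=\cS(T^v\cup (T')^{v'})$.
By induction on modal depth, the tests ensure that $v$ and $v'$ give each modal
atom its value in $\cA$. Hence, $\cA=\cS((T\cup T')^\cA)$. \hfill$\Box$

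\smallskip
We first show that new modal atoms do not suffice if the objective rules are
left as they are.

\begin{theorem}
\label{thm:single}
Let $n\geq1$ and let $T$ be a theory with the following property. For every
objective program $F$ over the atoms $p,x_1^0,x_1^1,\ldots,x_n^0,x_n^1$, the
theory $T\cup F$ has an epistemic stable model if and only if
$\{Kp\rra p\}\cup F$ has a founded world view. Then $T$ has at least $2^n-1$
modal atoms. In particular, no theory has this property for all objective
programs.
\end{theorem}
Proof: Let $C$ consist of $\neg p\rra\bot$ and, for $1\leq i\leq n$, the rules
\[
\neg x_i^0\rra x_i^1,\qquad \neg x_i^1\rra x_i^0,\qquad
x_i^0\land x_i^1\rra\bot.
\]
Each model $I$ of $C$ determines a word $u(I)\in\{0,1\}^n$, whose $i$th letter is
the superscript of the atom $x_i^0$ or $x_i^1$ in $I$. Let $F=C\cup\{p\}$ and, for
$u\in\{0,1\}^n$, let
\[
F_u=C\cup\{\neg x_i^{u_i}\rra p\st 1\leq i\leq n\}.
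\]
Together with $Kp\rra p$, each of these programs has exactly one epistemic
stable model. It has one world for each word, and all its worlds contain $p$.
For $F$ it is founded. For $F_u$ it is not, as the world with the word $u$ shows
that $p\notin\Gamma(\emptyset)$.

By Proposition~\ref{prop:guess}, $T$ has a guess $(T^v,\Phi,\Psi)$ such that
$(T^v\cup F,\Phi,\Psi)$ is confirmed. We choose one stable model of $T^v\cup F$
and, for each $\psi\in\Psi$, one in which $\psi$ fails. If $|\Psi|+1<2^n$, there
is a word $u$ determined by none of them. For each chosen $I$, we have
$F_u/I=F/I$, and so $I\in\cST(T^v\cup F_u)$. On the other hand, every
$I\in\cST(T^v\cup F_u)$ contains $p$ and satisfies $F/I=F_u/I\cup\{p\}$. By
(\ref{eq:gl}) and (\ref{eq:add}), it belongs to $\cST(T^v\cup F)$, and so it
satisfies $\Phi$. Thus, $(T^v\cup F_u,\Phi,\Psi)$ is confirmed and $T\cup F_u$ has
an epistemic stable model, a contradiction. \hfill$\Box$

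\smallskip
We are led to methods that rewrite all rules. Some restriction is needed, for a
method that sees the whole program can simply compute the answer. We ask that a
set of objective rules can be compiled on its own. By a \emph{split} over a
finite set $V\subseteq\At$ we mean a pair $(P,F)$ of programs with no rule in
common, such that $F$ is objective and $\At(P)\cap\At(F)\subseteq V$. The program
$P$ may contain objective rules, too.

\begin{definition}
\label{def:scheme}
A \emph{scheme} $G$ assigns to each program $P$ a finite set $G(P)$ of guesses.
\begin{enumerate}
\item It is \emph{correct} over $\cS$ if, for every split $(P,F)$, the program
$P\cup F$ has a founded world view exactly when the union of some guess in
$G(P)$ and some guess in $G(F)$ is confirmed.
\item It is \emph{modular} if for every finite $V\subseteq\At$ there is a set
$V^*$ of atoms, of size bounded by a fixed polynomial in $|V|$, such that for
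every split $(P,F)$ over $V$, guesses in $G(P)$ and guesses in $G(F)$ share only
atoms of $V^*$.
\end{enumerate}
\end{definition}

Correctness concerns only the existence of world views. Modularity puts no
bound on the size of the theories or on the number of atoms private to each
part.

Translations are a special case. A \emph{translation} $\tau$ maps programs to
theories. It is \emph{correct} over $\cS$ if $P$ has a founded world view exactly
when $\tau(P)$ has an epistemic $\cS$-model. It is \emph{modular} if there are
sets $V^*$ as above such that, for every split $(P,F)$ over $V$,
\[
\tau(P\cup F)=\tau(P)\cup\tau(F)\quad\mbox{and}\quad
\At(\tau(P))\cap\At(\tau(F))\subseteq V^*.
\]
By Proposition~\ref{prop:guess}, if $\tau$ is correct and modular, then so is the
scheme that assigns to $P$ the guesses of $\tau(P)$.

For example, let us say that $\tau$ works \emph{rule by rule} if
$\tau(P)=\bigcup_{r\in P}\tau(\{r\})$, and each atom of $\tau(\{r\})$ is an atom of
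$r$, an auxiliary atom reserved for $r$, or an auxiliary atom
$\sigma(a_1,\ldots,a_d)$. Here the $a_i$ are atoms of $r$, and $\sigma$ comes
from a fixed finite set of symbols with fixed arities $d\geq0$. Such a
translation is modular: $V^*$ consists of $V$ and of the atoms
$\sigma(a_1,\ldots,a_d)$ with all $a_i\in V$.

\section{The Cost of Foundedness}

We can now state our main result.

\begin{theorem}
\label{thm:main}
Let $G$ be a modular scheme that is correct over some base semantics, and let
$0<\eps<1$. For every sufficiently large $k$, there is a split $(P,F)$ such that
\begin{enumerate}
\item $P\cup F$ has at most $4k$ atoms and at most $k$ non-objective rules, all
of the form $Ka\rra a'$
\item either some guess in $G(P)$ has more than $2^{k^{\eps/4}}$ tests, or
\[
|G(P)|\cdot|G(F)|\geq k^{(1-\eps)k}.
\]
\end{enumerate}
\end{theorem}

The idea of the proof is as follows. The program $F$ will determine the stages
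at which atoms become known. The program $P$ will let the derivation continue
only if the set of atoms known so far occurs in a table. The two programs will
share just $O(\log\log k)$ atoms, so a single guess can examine $F$ in only a
limited number of ways. For a random table, each guess will then be able to
accept only few choices of stages without also accepting a wrong one.

We start by bounding what passes through a small shared vocabulary. The types
used in the proof are of the kind used in dynamic programming for disjunctive
programs \cite{jpw09}.

\begin{lemma}
\label{lem:profile}
Fix a base semantics $\cS$, a finite set $U$ of atoms and an integer $t\geq 0$,
and let $N=2^{|U|+2^{|U|}}$. There is a set of at most $2^{N(t+2)}$
\emph{profiles}, a relation ``accepts'' between profiles and guesses, and an
assignment of a profile to each guess with at most $t$ tests, with the following
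property. If $\gamma$ has at most $t$ tests and shares only atoms of $U$ with a
guess $\gamma'$, then $\gamma\cup\gamma'$ is confirmed if and only if the profile
of $\gamma$ accepts $\gamma'$.
\end{lemma}
Proof: We will define a set of at most $N$ \emph{types}, a relation of
\emph{matching} between types, and a set $B(T,\psi)$ of types for each objective
theory $T$ and objective formula $\psi$, so that the following holds.
\begin{quote}
$(*)$ If $T\cup\{\psi\}$ and $T'\cup\{\psi'\}$ share only atoms of $U$, then some
member of $\cS(T\cup T')$ satisfies $\psi\land\psi'$ if and only if some type in
$B(T,\psi)$ matches some type in $B(T',\psi')$.
\end{quote}
For $\cS=\cM$, types are subsets of $U$, matching is equality, and $B(T,\psi)$
consists of the sets $I\cap U$, where $I$ is a model of $T\cup\{\psi\}$. Then
$(*)$ is clear.

In the other case, a type is a pair $(J,\cH)$, where $J\subseteq U$ and $\cH$ is a
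family of subsets of $U$. Types $(J,\cH)$ and $(J',\cH')$ match if $J=J'$,
$J\notin\cH\cup\cH'$ and $\cH\cap\cH'=\emptyset$. The set $B(T,\psi)$ consists of
the types
\[
(I\cap U,\ \{H\cap U\st H\subsetneq I,\ H\models T^I\}),
\]
where $I\subseteq\At(T)\cup U$ is a model of $T^I$ and of $\psi$.

To verify $(*)$, we note that members of $\cS(T\cup T')$ are subsets of
$\At(T)\cup\At(T')\cup U$. These subsets correspond to pairs
$I\subseteq\At(T)\cup U$ and $I'\subseteq\At(T')\cup U$ that have the same
intersection $J$ with $U$. The reduct of $T\cup T'$ with respect to $I\cup I'$ is
$T^I\cup(T')^{I'}$. The set $I\cup I'$ satisfies this reduct and $\psi\land\psi'$
exactly when $I$ satisfies $T^I$ and $\psi$, and $I'$ satisfies $(T')^{I'}$ and
$\psi'$. Let $(J,\cH)$ and $(J,\cH')$ be the resulting types. A smaller model of
the reduct consists of models $H\subseteq I$ and $H'\subseteq I'$ of its two parts
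that agree on $U$, with at least one inclusion proper. One with only the first
inclusion proper exists exactly when $J\in\cH$, one with only the second proper
exactly when $J\in\cH'$, and one with both proper exactly when
$\cH\cap\cH'\neq\emptyset$. This proves $(*)$.

A profile is a list of $t+2$ sets of types. The profile of $(T,\Phi,\Psi)$ lists
\[
B(T,\top),\qquad \bigcup_{\vph\in\Phi}B(T,\neg\vph),\qquad
B(T,\neg\psi)\quad(\psi\in\Psi),
\]
padded with copies of $B(T,\top)$. By $(*)$, each condition in the definition of
confirmation of $\gamma\cup\gamma'$ states that a match does or does not exist
between one of these sets and a set that depends only on $\gamma'$. For the tests
of $\gamma'$, the relevant entry of the profile is $B(T,\top)$. We say that a
profile accepts $\gamma'$ if all these conditions hold. \hfill$\Box$

\smallskip
Next, we construct the programs. Let $m\geq2$, $b\geq1$ and $n=mb$. We write
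$[n]$ for $\{1,\ldots,n\}$. Let $\cF$ be the set of functions $f:[n]\rra[m]$ that
take each value exactly $b$ times. The \emph{prefixes} of $f$ are the sets
\[
Y_i(f)=\{j\in[n]\st f(j)\leq i\},\qquad 1\leq i<m.
\]
They determine $f$, and $|Y_i(f)|=ib$. A \emph{table} is a family $\cY$ of subsets
of $[n]$ whose sizes are among $b,2b,\ldots,(m-1)b$.

Let $w\geq 1$ satisfy $2^{2^w}\geq nm$. We fix pairwise different functions
$\beta_{j,i}:\{0,1\}^w\rra\{0,1\}$, for $j\in[n]$ and $i\in[m]$. The shared
vocabulary is
\[
V=\{x_1^0,x_1^1,\ldots,x_w^0,x_w^1,y^0,y^1\}.
\]
For $\alpha\in\{0,1\}^w$, we abbreviate
$x_1^{\alpha_1}\land\ldots\land x_w^{\alpha_w}$ by $x^\alpha$. For $f\in\cF$, the
objective program $F_f$ consists of the rules
\[
o_1\lor\ldots\lor o_n\qquad\mbox{and}\qquad
o_j\land x^\alpha\rra y^{\beta_{j,f(j)}(\alpha)}
\quad(j\in[n],\ \alpha\in\{0,1\}^w).
\]
For a table $\cY$, the program $P_\cY$ consists of the following rules:
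\begin{enumerate}
\item $s_1\lor\ldots\lor s_n$; and $l_1\lor\ldots\lor l_m$
\item $x_h^0\lor x_h^1$, for $h\in[w]$; and $z\rra a$, for $a\in V$
\item $s_j\land l_i\land x^\alpha\land y^{\beta_{j,i}(\alpha)}\rra z$, for
$j\in[n]$, $i\in[m]$ and $\alpha\in\{0,1\}^w$
\item $Kd_j\rra d_j'$, for $j\in[n]$; $Kc_i\rra c_i'$, for $1\leq i<m$; and the
fact $c_0'$
\item $s_j\land l_i\land c'_{i-1}\rra d_j$; and $s_j\rra d_{j'}$, for $i\in[m]$
and distinct $j,j'\in[n]$
\item $\bigwedge_{j\in Y}d_j'\rra c_i$, for $Y\in\cY$ with $|Y|=ib$
\item $\neg z\rra\bot$; $\neg d_j\rra\bot$, for $j\in[n]$; and
$\neg c_i\rra\bot$, for $1\leq i<m$.
\end{enumerate}
The pair $(P_\cY,F_f)$ is a split over $V$. Rules (1) select a pair $(j,i)$. Rules
(2) and (3) check that $f(j)=i$, using the saturation technique of Eiter and
Gottlob \cite{eg95}. The atom $c_i$ signals that stage $i$ is complete.

\begin{lemma}
\label{lem:programs}
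The program $P_\cY\cup F_f$ has a founded world view if and only if every prefix
of $f$ belongs to $\cY$.
\end{lemma}
Proof: By (7), an epistemic stable model makes all modal atoms true. Thus, it
can only be $\cST(Q)$, where $Q$ is the program with rules (4) replaced by their
heads. Negation occurs in $Q$ only in the constraints (7). Hence, the stable
models of $Q$ are those minimal models of its other rules that satisfy (7). If
$\cY$ has no set of size $ib$ for some $1\leq i<m$, no minimal model contains
$c_i$, and both sides of the equivalence are false. We assume from now on that
$\cY$ has sets of all these sizes.

A minimal model contains exactly one atom $s_j$, one atom $l_i$ and one atom
$o_{j'}$, since a surplus atom of these kinds can be removed. If it satisfies
(7), it contains $z$ and all of $V$. Suppose that $(j,i)\neq(j',f(j'))$, and let
$\alpha$ be an argument on which $\beta_{j,i}$ and $\beta_{j',f(j')}$ differ. We
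remove $z$ and all atoms of $V$ other than $y^{\beta_{j',f(j')}(\alpha)}$ and those
in $x^\alpha$. The result is a smaller model, a contradiction. Thus, $j'=j$ and
$i=f(j)$.

Conversely, consider a model that contains $s_j$, $l_{f(j)}$ and $o_j$. It
satisfies some $x^\alpha$, and so it contains $y^{\beta_{j,f(j)}(\alpha)}$, $z$ and
all of $V$. By (4)--(6), it also contains all the $c$- and $d$-atoms, primed and
unprimed. Let $W_j$ be the set of the atoms just listed, together with $s_j$,
$l_{f(j)}$ and $o_j$. It is a model, and it is minimal. Therefore,
$\cA=\{W_1,\ldots,W_n\}$ is the unique epistemic stable model of $P_\cY\cup F_f$.
The set $\Kn$ consists of all $d_j$ and $c_i$.

Let $Z\subseteq\Kn$. Of the facts obtained from (4), the program
$(P_\cY\cup F_f)^\cA_Z/W_j$ has only $c_0'$ and the atoms $a'$ with $a\in Z$. It has
a least model among the subsets of $W_j$. That model contains every $d_{j'}$ with
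$j'\neq j$, and it contains $d_j$ exactly when $c'_{f(j)-1}$ is one of the facts.
Rules (6) act in the same way in all worlds. We obtain
\begin{align*}
d_j\in\Gamma(Z)&\ \mbox{ if and only if }\ f(j)=1\mbox{ or }c_{f(j)-1}\in Z,\\
c_i\in\Gamma(Z)&\ \mbox{ if and only if }\ \{j\st d_j\in Z\}
\mbox{ includes a member of }\cY\mbox{ of size }ib.
\end{align*}
If all prefixes of $f$ are in $\cY$, we list the atoms $d_j$ with $f(j)=1$, then
$c_1$, then the atoms $d_j$ with $f(j)=2$, then $c_2$, and so on. This enumeration
satisfies Lemma~\ref{lem:order}(c). If $Y_i(f)\notin\cY$, the set
$Z=\{d_j\st j\in Y_i(f)\}\cup\{c_1,\ldots,c_{i-1}\}$ is a proper subset of $\Kn$
with $\Gamma(Z)\subseteq Z$, and $\cA$ is unfounded. \hfill$\Box$

\medskip
\noindent
Proof of Theorem~\ref{thm:main}: We set
\[
b=\lceil k^{\eps/2}\rceil,\quad m=\lfloor k/(b+1)\rfloor,\quad n=mb,\quad
w=\lceil\log\log k^2\rceil,\quad t=\lfloor 2^{k^{\eps/4}}\rfloor.
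\]
Then $n+m\leq k$, $n=(1-o(1))k$ and $m=k^{1-\eps/2-o(1)}$. Each program
$P_\cY\cup F_f$ has $n+m-1$ non-objective rules and $4n+3m+2w+2$ atoms. Thus, for
large $k$, all splits $(P_\cY,F_f)$ satisfy the first assertion.

We apply Lemma~\ref{lem:profile} with $U=V^*$. As $|V|=O(\log\log k)$, modularity
gives $|U|=o(\log k)$. Hence, $\log N=k^{o(1)}$.

Let $\Yes(\cY)$ be the set of $f\in\cF$ all of whose prefixes belong to $\cY$. Let
$M$ be the largest of the numbers $|G(F_f)|$, and let it be attained at $f_0$. The
split we look for will be $(P_\cY,F_{f_0})$, for a suitable table $\cY$. If
$M\geq k^k$, the full table will do, since $G(P_\cY)$ is then nonempty by
correctness. So we assume that $M<k^k\leq2^{k^2}$.

We number the guesses in each set $G(F_f)$. For a profile $\lambda$ and $h\in[M]$,
we define the \emph{cell}
\[
X(\lambda,h)=\{f\in\cF\st G(F_f)\mbox{ has an $h$th guess, and }\lambda
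\mbox{ accepts it}\}.
\]
There are at most $2^{N(t+2)+k^2}$ cells, and they are defined without reference
to any table. Let $u=N(t+2)+k^2+m+1$. We have
$\log(2u)\leq k^{\eps/4}+k^{o(1)}$, and so $2u\leq2^b$ for large $k$. We call a cell
\emph{rich} if its members have, altogether, at least $u$ different prefixes. As
a function is determined by its prefixes, a cell that is not rich has at most
$u^m$ members.

We now choose $\cY$ at random, including each set of an admissible size
independently with probability $1/2$. A rich cell is contained in $\Yes(\cY)$ with
probability at most $2^{-u}$. Thus, the probability that this happens for some
rich cell is at most $2^{-m-1}$. On the other hand, the random variable
$|\Yes(\cY)|/|\cF|$ takes values in $[0,1]$ and has expectation $2^{-m+1}$. It is
therefore at least $2^{-m}$ with probability at least $2^{-m}$. Consequently, we
can fix a table $\cY$ such that
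\[
|\Yes(\cY)|\geq2^{-m}|\cF|\quad\mbox{and no rich cell is contained in }\Yes(\cY).
\]

Suppose that every guess in $G(P_\cY)$ has at most $t$ tests. By correctness and
by Lemmas~\ref{lem:profile} and~\ref{lem:programs}, $\Yes(\cY)$ is the union of
the cells $X(\lambda,h)$, where $\lambda$ is the profile of a guess in $G(P_\cY)$
and $h\in[M]$. None of these cells is rich. Hence,
\[
|G(P_\cY)|\cdot M\cdot u^m\geq2^{-m}|\cF|.
\]
Finally, $|\cF|=n!/(b!)^m\geq(n/e)^n/b^n=(m/e)^n$ and $(2u)^m\leq2^{bm}=2^n$. It
follows that
\[
|G(P_\cY)|\cdot|G(F_{f_0})|\geq\Bigl(\frac{m}{2e}\Bigr)^n=k^{(1-\eps/2-o(1))k},
\]
which exceeds $k^{(1-\eps)k}$ for large $k$. \hfill$\Box$

\smallskip
A semantics that guesses and tests only the modal atoms of the program has at
most $2^k$ guesses, each with at most $k$ tests. By Theorem~\ref{thm:main}, no
modular rewriting of the rules makes such a semantics agree with that of founded
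world views, even on their existence. Selecting the best of the confirmed
guesses afterwards makes no difference, as it does not affect existence. For
translations, we obtain the following.

\begin{corollary}
\label{cor:translation}
Let $\tau$ be a modular translation that is correct over some base semantics,
and let $0<\eps<1$. For every sufficiently large $k$, there is a split $(P,F)$ with
at most $4k$ atoms and at most $k$ occurrences of $K$, for which the numbers of
modal atoms of $\tau(P)$ and of $\tau(F)$ add up to at least $(1-\eps)k\log k$.
\end{corollary}
Proof: We apply Theorem~\ref{thm:main} to the scheme given by $\tau$. Let $g$ and
$g'$ be the two numbers. The theorem yields $g>2^{k^{\eps/4}}$ or
$2^{g+g'}\geq k^{(1-\eps)k}$. For large $k$, each inequality implies the assertion.
\hfill$\Box$

\begin{corollary}
\label{cor:rules}
Let $\tau$ work rule by rule, and let the number of modal atoms of $\tau(P)$ be
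at most linear in the number of atoms of $P$ plus the number of occurrences of
$K$ in $P$. Then $\tau$ is not correct over any base semantics.
\end{corollary}
Proof: The translation is modular. On the splits of
Corollary~\ref{cor:translation}, it produces only $O(k)$ modal atoms.
\hfill$\Box$

\section{Modeling Foundedness with Epistemic Programs}

We now show that about $k\log k$ modal atoms suffice. We represent the order in
Lemma~\ref{lem:order} by ranks written in binary, a device familiar from
translations of ordinary programs \cite{bed94,jan06}. Here the ranks must be the
same in all worlds. We achieve this by self-supporting rules, which
Truszczy\'nski \cite{tr11} used to guess truth assignments in his hardness
proofs. Each world then examines one possible counterexample to one step of the
derivation, so a single additional copy of the program is enough.

Let $P$ be a program with $k$ modal atoms. All new atoms below are auxiliary. The
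program $\tau(P)$ consists of $P$ and of the following rules:
\begin{enumerate}
\item $a\land\neg a^-\rra a^+$; and $\neg a^+\rra a^-$, for every $a\in\At(P)$
\item for every rule $r\in P$ of the form
$E\land\bigwedge_i b_i\land\bigwedge_j\neg c_j\rra\bigvee_h a_h$, the rule
\[
E\land\bigwedge_{a\in\pos(r)}\mathit{less}_a\land\bigwedge_i b_i^+\land
\bigwedge_j\neg c_j\land\bigwedge_h a_h^-\rra\mathit{skip}.
\]
\end{enumerate}
If $k\geq1$, we set $\ell=\lceil\log k\rceil$ and add the rules below. In them, $a$
ranges over the atoms such that $Ka$ occurs in $P$, and $1\leq i\leq\ell$.
\begin{enumerate}
\setcounter{enumi}{2}
\item $K\rho_{a,i}\rra\rho_{a,i}$
\item $\neg\theta_i'\rra\theta_i$; and $\neg\theta_i\rra\theta_i'$
\item the fact $\mathit{eq}_{a,0}$, and the rules\\
$\mathit{eq}_{a,i-1}\land\rho_{a,i}\land\theta_i\rra\mathit{eq}_{a,i}$\\
$\mathit{eq}_{a,i-1}\land\neg\rho_{a,i}\land\neg\theta_i\rra\mathit{eq}_{a,i}$\\
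$\mathit{eq}_{a,i-1}\land\neg\rho_{a,i}\land\theta_i\rra\mathit{less}_a$
\item $Ka\land\mathit{eq}_{a,\ell}\land a^-\land\neg\mathit{skip}\rra\mathit{bad}$
\item $\neg K\neg\mathit{bad}\rra\bot$.
\end{enumerate}

\begin{theorem}
\label{thm:upper}
The translation $\tau$ is modular. For a program $P$ with $k\geq1$ modal atoms,
$\tau(P)$ has size $O(|P|+k\log k)$ and at most $k\lceil\log k\rceil+k+1$ modal
atoms. It is non-disjunctive if $P$ is. For every program $P$, the founded world
views of $P$ are exactly the structures $\{I\cap\At\st I\in\mathcal{B}\}$, where
$\mathcal{B}$ is an epistemic stable model of $\tau(P)$.
\end{theorem}
Proof: The bounds follow by inspection, and the added rules are
non-disjunctive. Rules (3)--(7) depend only on the modal atoms of $P$. Thus,
$\tau(P\cup F)=\tau(P)\cup\tau(F)$ for objective $F$, and we can take
$V^*=\{a,a^+,a^-\st a\in V\}\cup\{\mathit{skip}\}$.

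Let $k\geq1$. We fix truth values for the modal atoms of $\tau(P)$, and determine
when the stable models of the resulting reduct form a structure that gives them
these values. By (7), $K\neg\mathit{bad}$ has to be true. Let $Q$ be the reduct of
$P$ under the fixed values, and let $\cA=\cST(Q)$. Let $\rank(a)$ be the number
whose binary digits, most significant first, are the values of
$K\rho_{a,1},\ldots,K\rho_{a,\ell}$.

In the reduct of $\tau(P)$, all rules outside $Q$ have auxiliary atoms as heads.
Rules (1) and (4) make independent choices, and the other ones define their heads
without recursion. By the splitting theorem \cite{lt94}, the stable models of
the reduct correspond one-to-one to the triples $(W,H,\theta)$ with $W\in\cA$,
$H\subseteq W$ and $0\leq\theta<2^\ell$. In the model for such a triple, the atoms
from $\At$ form $W$, the atom $a^+$ holds when $a\in H$, the atom $a^-$ holds when
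$a\notin H$, and the atoms $\theta_i$ spell $\theta$.

An atom $\rho_{a,i}$ holds in all of these models if $K\rho_{a,i}$ was fixed to be
true, and in none of them otherwise. Hence, the modal atoms other than
$K\neg\mathit{bad}$ receive their fixed values in a nonempty structure exactly
when $\cA$ is nonempty and gives the modal atoms of $P$ their fixed values. In
that case $\cA$ is an epistemic stable model of $P$. Every epistemic stable model
of $P$ arises in this way, with every choice of ranks.

It remains to examine $\mathit{bad}$. By (5), $\mathit{less}_a$ holds when
$\rank(a)<\theta$, and $\mathit{eq}_{a,\ell}$ holds when $\rank(a)=\theta$. Let
$Z_\theta=\{a\in\Kn\st\rank(a)<\theta\}$. By (2), $\mathit{skip}$ holds exactly when
$H$ violates a rule of $P^\cA_{Z_\theta}/W$. By (6), $\mathit{bad}$ holds exactly
when $H$ is a model of that program and omits an atom of $\Kn$ of rank $\theta$.
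Therefore, $K\neg\mathit{bad}$ is true if and only if
\[
a\in\Gamma(Z_{\rank(a)})\quad\mbox{for every }a\in\Kn.
\]
If this condition holds, listing $\Kn$ by nondecreasing rank gives an enumeration
as in Lemma~\ref{lem:order}(c), since $\Gamma$ is monotone. Conversely, given such
an enumeration, the ranks $\rank(a_i)=i-1<2^\ell$ satisfy the condition. Thus,
suitable ranks exist exactly when $\cA$ is founded.

If $k=0$, the same splitting argument shows that the stable models of $\tau(P)$
restrict to exactly those of $P$. As $\Kn=\emptyset$, an epistemic stable model of
$P$ is then founded, and the assertion follows. \hfill$\Box$

\smallskip
Thus, any solver for epistemic stable models can be used to compute founded
world views. Moreover, the upper bounds of \cite{tr11} carry over: the existence
of a founded world view can be decided in $\Sigma_3^P$, and in $\Sigma_2^P$ for
non-disjunctive programs.

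\section{Discussion}

Within one world, stable models remove self-support by a reduct and a minimality
test, and no order of derivation has to be named. Our results explain why this
method does not carry over to world views. A reduct that preserves the objective
rules judges each world separately, so it cannot tell whether two worlds derive
their knowledge in the same order. A modular method that also rewrites these
rules can enforce a common order. In the worst case it must guess almost all of
that order, and guessing the order is enough.

For the design of semantics, Theorem~\ref{thm:reduct} forces a choice among
foundedness, the usual reading of stratified programs, and a definition by a
reduct that neither changes nor inspects the objective rules. It does not say
which of the three to give up. Cabalar et al.\ \cite{cff19} do without such a
reduct, while Shen and Eiter \cite{se20} argue that foundedness and splitting
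are too strong.

The programs used for Theorem~\ref{thm:main} are disjunctive. They have $O(k)$
atoms, but their random tables may have exponentially many rules. Two questions
therefore remain open. We do not know the optimal number of guesses for
non-disjunctive programs. Nor does Corollary~\ref{cor:rules} cover rule-by-rule
translations that spend fresh modal atoms on every objective rule, and we do not
know whether a bounded number of them for each literal occurrence can suffice.

{\small
\begin{thebibliography}{99}

\bibitem{Gelfond91}
Gelfond, M.:
Strong introspection.
In: Proceedings of AAAI 1991. (1991) 386--391

\bibitem{Gelfond94}
Gelfond, M.:
Logic programming and reasoning with incomplete information.
Annals of Mathematics and Artificial Intelligence \textbf{12} (1994) 89--116

\bibitem{tr11}
Truszczy\'nski, M.:
Revisiting epistemic specifications.
In: Logic Programming, Knowledge Representation, and Nonmonotonic Reasoning.
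Volume 6565 of LNCS, Springer (2011) 315--333

\bibitem{Gelfond11}
Gelfond, M.:
New semantics for epistemic specifications.
In: Proceedings of LPNMR 2011. Volume 6645 of LNCS, Springer (2011) 260--265

\bibitem{Kahl}
Kahl, P., Watson, R., Balai, E., Gelfond, M., Zhang, Y.:
The language of epistemic specifications (refined) including a prototype solver.
Journal of Logic and Computation \textbf{30} (2020) 953--989

\bibitem{se16}
Shen, Y.D., Eiter, T.:
Evaluating epistemic negation in answer set programming.
Artificial Intelligence \textbf{237} (2016) 115--135

\bibitem{cff19}
Cabalar, P., Fandinno, J., Fari\~nas del Cerro, L.:
Founded world views with autoepistemic equilibrium logic.
In: Proceedings of LPNMR 2019, Springer (2019). arXiv:1902.07741

\bibitem{ffg22}
Fandinno, J., Faber, W., Gelfond, M.:
Thirty years of epistemic specifications.
Theory and Practice of Logic Programming \textbf{22} (2022). arXiv:2108.07669

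\bibitem{got95}
Gottlob, G.:
Translating default logic into standard autoepistemic logic.
Journal of the ACM \textbf{42} (1995) 711--740

\bibitem{jan99}
Janhunen, T.:
On the intertranslatability of non-monotonic logics.
Annals of Mathematics and Artificial Intelligence \textbf{27} (1999) 79--128

\bibitem{jan06}
Janhunen, T.:
Some (in)translatability results for normal logic programs and propositional
theories.
Journal of Applied Non-Classical Logics \textbf{16} (2006) 35--86

\bibitem{lr06}
Lifschitz, V., Razborov, A.:
Why are there so many loop formulas?
ACM Transactions on Computational Logic \textbf{7} (2006) 261--268

\bibitem{gl91}
Gelfond, M., Lifschitz, V.:
Classical negation in logic programs and disjunctive databases.
New Generation Computing \textbf{9} (1991) 365--385

\bibitem{fer05}
Ferraris, P.:
Answer sets for propositional theories.
In: Proceedings of LPNMR 2005. Volume 3662 of LNAI, Springer (2005) 119--131

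\bibitem{cff21}
Cabalar, P., Fandinno, J., Fari\~nas del Cerro, L.:
Splitting epistemic logic programs.
Theory and Practice of Logic Programming \textbf{21} (2021). arXiv:1812.08763

\bibitem{fan19}
Fandinno, J.:
Founded (auto)epistemic equilibrium logic satisfies epistemic splitting.
Theory and Practice of Logic Programming \textbf{19} (2019). arXiv:1907.09247

\bibitem{flp04}
Faber, W., Leone, N., Pfeifer, G.:
Recursive aggregates in disjunctive logic programs: semantics and complexity.
In: Proceedings of JELIA 2004. Volume 3229 of LNAI, Springer (2004) 200--212

\bibitem{tr10}
Truszczy\'nski, M.:
Reducts of propositional theories, satisfiability relations, and generalizations
of semantics of logic programs.
Artificial Intelligence \textbf{174} (2010) 1285--1306

\bibitem{jpw09}
Jakl, M., Pichler, R., Woltran, S.:
Answer-set programming with bounded treewidth.
In: Proceedings of IJCAI 2009. (2009) 816--822

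\bibitem{eg95}
Eiter, T., Gottlob, G.:
On the computational cost of disjunctive logic programming: propositional case.
Annals of Mathematics and Artificial Intelligence \textbf{15} (1995) 289--323

\bibitem{bed94}
Ben-Eliyahu, R., Dechter, R.:
Propositional semantics for disjunctive logic programs.
Annals of Mathematics and Artificial Intelligence \textbf{12} (1994) 53--87

\bibitem{lt94}
Lifschitz, V., Turner, H.:
Splitting a logic program.
In: Proceedings of ICLP 1994, MIT Press (1994) 23--37

\bibitem{se20}
Shen, Y.D., Eiter, T.:
Constraint monotonicity, epistemic splitting and foundedness could in general be
too strong in answer set programming.
arXiv:2010.00191 (2020)

\end{thebibliography}
}
\end{document}
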